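\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newenvironment{proof}{\par\noindent\textbf{Proof.} }{\ \rule{2mm}{2mm}\par\medskip}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Sparse linkage representations of quasi-concave functions on antimatroids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Levit and Kempner proved that the quasi-concave functions on a truncated
antimatroid are exactly the minima of monotone linkage functions. We strengthen
this duality by bounding the number of elementary rules needed to generate the
linkage function, for functions with values in $\{0,\dots,m\}$. On every
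truncated antimatroid, the worst-case size of our representation is within a
factor of two of the optimum. On direct sums of many antimatroids of bounded
size we determine this optimum asymptotically, uniformly in $m$, and on
truncated antimatroids satisfying a branching condition we determine it exactly.
On the Boolean lattice of an $n$-set, for $m\leq n-2$, it lies between
$\Sigma(n,m)$ and $(1+1/\lfloor (n-m)/2\rfloor)\Sigma(n,m)$, where $\Sigma(n,m)$
is the sum of the $m$ largest binomial coefficients. There the linkage function
of the original theorem may need at least $\frac n2\Sigma(n,m)$ rules.

\medskip
\textbf{keywords:} \textit{antimatroid, quasi-concave function, monotone linkage
function, irredundant representation, Sperner theory.}
\end{abstract}

\section{Introduction}

Let $\cF$ be a family of subsets of a finite set $E$, whose members we call
\textit{feasible}. We abbreviate $X\cup\{x\}$ and $X-\{x\}$ to $X\cup x$ and
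$X-x$, and for $X\in\cF$ we put
\[
\Gamma(X)=\{x\in E-X: X\cup x\in\cF\},\qquad
\partial X=\{x\in X: X-x\in\cF\}.
\]

\begin{definition}
An antimatroid is a non-empty family that is closed under union and in which
$\partial X\neq\emptyset$ for each non-empty member $X$. Its rank is the size of
its largest member. For $k\geq1$, a $k$-truncated antimatroid consists of the
members of size at most $k$ of an antimatroid of rank at least $k$.
\end{definition}

Throughout, $(E,\cF)$ is a $k$-truncated antimatroid and
$\cL=\{X\in\cF:|X|\leq k-1\}$. For an untruncated antimatroid, $k$ is its rank.
We need the following standard facts.

\begin{proposition}
\cite{KLS} Let $X,Y\in\cL$.

$(P1)$ $\Gamma(X)\neq\emptyset$, and $\Gamma(X)$ meets every feasible proper
superset of $X$.

$(P2)$ If $X\subseteq Y$, then $\Gamma(X)-Y\subseteq\Gamma(Y)$.

$(P3)$ The set $X\cap Y$ has a feasible subset $X\wedge Y$ that contains all its
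feasible subsets.
\end{proposition}

A function $F:\cL\rightarrow\mathbf{R}$ is \textit{quasi-concave} if
$F(X\wedge Y)\geq\min\{F(X),F(Y)\}$ for all $X,Y\in\cL$. A \textit{monotone
linkage function} is a map $\pi:E\times2^E\rightarrow\mathbf{R}$ that is
non-increasing in its second argument. The two notions were connected on the
Boolean lattice in \cite{KMM,Mal}, and on antimatroids by Levit and Kempner.

\begin{theorem}\label{LK}
\cite{LK} A function $F:\cL\rightarrow\mathbf{R}$ is quasi-concave if and only
if some monotone linkage function $\pi$ satisfies
\begin{equation}\label{rep}
F(X)=\min_{x\in\Gamma(X)}\pi(x,X)\quad\mbox{for all }X\in\cL .
\end{equation}
\end{theorem}

Their proof uses the linkage function given for $x\in\Gamma(X)$ by
\[
\pi_F(x,X)=\max\{F(A):A\in\cL,\ X\subseteq A\subseteq E-x\}.
\]
Later work enlarged the domain of the duality. Kempner and Muchnik \cite{KM}
treated meet-semilattices. Kempner and Levit \cite{KL} treated convex geometries
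and accessible set systems, where the two directions correspond to the chain
property and the heritage property. Our question is how economically $\pi$ can
be chosen.

Only the order of the values of $F$ matters. We therefore fix $m\geq1$ and
consider functions with values in $\{0,\dots,m\}$. After relabelling, this
covers all real functions with at most $m+1$ values.

\begin{definition}
A rule is a triple $(x,Z,v)$ with premise $Z\in\cL$, head $x\in\Gamma(Z)$ and
value $v\in\{0,\dots,m-1\}$. A set $R$ of rules generates the monotone linkage
function
\[
\pi_R(x,X)=\min\bigl(\{m\}\cup\{v:(x,Z,v)\in R,\ Z\subseteq X\}\bigr).
\]
The function obtained from $\pi_R$ by (\ref{rep}) is denoted by $F_R$. The set
$R$ is irredundant if deleting any one of its rules changes $F_R$.
\end{definition}

We say that $(x,Z,v)$ \textit{acts} on $X\in\cL$ if $Z\subseteq X$ and
$x\notin X$. By $(P2)$, $F_R(X)$ is the least value of a rule acting on $X$, or
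$m$ if there is none.

Let $s_m(\cF)$ be the least $s$ such that every quasi-concave
$F:\cL\rightarrow\{0,\dots,m\}$ equals $F_R$ for some $R$ with $|R|\leq s$. Let
$S_m(\cF)$ be the largest size of an irredundant set of rules. Let $\Sigma(n,m)$
be the sum of the $m$ largest numbers $\binom nj$, $j\in\mathbf{Z}$. By a theorem
of Erd\H{o}s \cite{Erd}, this is the largest size of a union of $m$ antichains of
subsets of an $n$-set.

One special case is classical. For $m=1$ and $\cF=2^E$ with $|E|=n$, rules are
definite Horn clauses, or functional dependencies. Minimum systems of
implications were described by Guigues and Duquenne \cite{GD}, and the size of
irredundant systems was studied in \cite{DKMT,Mik}. Kleitman \cite{Kle} proved
that a family in which no set is the union of two others has at most
$(1+o(1))\binom{n}{\lfloor n/2\rfloor}$ members. Applied to the complements of
the witnesses defined below, his theorem gives the leading term of $S_1(2^E)$.
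Our contribution is the passage to any number of values and to arbitrary
truncated antimatroids.

\section{Main results}

A \textit{weighting} assigns a number $w(x,X)\geq0$ to each $X\in\cL$ and
$x\in\Gamma(X)$, so that $\sum_{x\in\Gamma(X)}w(x,X)\leq1$ for every $X$. It is
\textit{isotone} if $w(x,X)\leq w(x,Y)$ whenever $X\subseteq Y$ and both sides
are defined. For example, $w(x,X)=1/\max\{|\Gamma(Y)|:X\subseteq Y\in\cL\}$ is
always an isotone weighting. Put
\[
u(X)=\sum_{x\in\partial X}w(x,X-x),\qquad
\varepsilon(w)=\max_{x,X}w(x,X),\qquad
W(w)=\sum_{X\in\cL}\max_{x}w(x,X).
\]

Let $N=|\cL|$. For $t=0,\dots,N$ let $\varphi(t)$ be the sum of the $t$ smallest
numbers $u(X)$, $X\in\cL$, and interpolate linearly between integers. The
function $\varphi$ is convex and non-decreasing, with $\varphi(0)=0$ and
$\varphi(N)\leq N$. Hence $0\leq\varphi(t)\leq t$, and we may define
\[
B_m(w)=\max_{0\leq t\leq N}\bigl(t-\varphi^m(t)\bigr),
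\]
where $\varphi^m$ is the $m$-th iterate of $\varphi$.

The next theorem is the sparse form of Theorem \ref{LK}.

\begin{theorem}\label{main}
Let $(E,\cF)$ be a $k$-truncated antimatroid. A function
$F:\cL\rightarrow\{0,\dots,m\}$ is quasi-concave if and only if it satisfies
(\ref{rep}) with $\pi=\pi_R$ for a set of rules $R$ such that

$(i)$ $(1-\varepsilon(w))|R|\leq B_m(w)$ for every isotone weighting $w$;

$(ii)$ $|R|\leq B_m(w)+mW(w)$ for every weighting $w$.

\noindent Moreover, every irredundant set of rules satisfies $(i)$ and $(ii)$.
\end{theorem}

The proof rests on two lemmas. Let $R$ be irredundant. For each rule of $R$
there is a set $P\in\cL$ on which it acts, and on which all other acting rules
have larger values. Fix such a $P$, call it the \textit{witness} of the rule,
and write $x_P$ and $v(P)$ for the head and the value of the rule. Different
rules have different witnesses. For witnesses $P$ and $Q$,
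\begin{equation}\label{wit}
P\subsetneq Q\ \mbox{ and }\ x_P\notin Q\quad\mbox{imply}\quad v(Q)<v(P),
\end{equation}
because the rule of $P$ then acts on $Q$.

Let $\cP_i$ be the family of witnesses of value $i$. Let $\cK_i$ consist of all
meets of non-empty families of witnesses of value at least $i$. The families
$\cK_0\supseteq\dots\supseteq\cK_m=\emptyset$ are closed under $\wedge$.

\begin{lemma}\label{layers}
Let $P\in\cP_i$. Then $P\in\cK_i-\cK_{i+1}$, and every member of $\cK_i$ that
properly contains $P$ contains $x_P$.
\end{lemma}

\begin{proof}
Suppose that $K\supseteq P$ is a meet of witnesses that differ from $P$ and have
values at least $i$. By (\ref{wit}), each of them contains the feasible set
$P\cup x_P$, and hence so does $K$. This applies to each $K\in\cK_i$ with
$K\supsetneq P$. It also applies to each $K\in\cK_{i+1}$ with $K\supseteq P$,
so $P\notin\cK_{i+1}$.
\end{proof}

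In particular, $P\in\cP_i$ is not a meet of strictly larger members of $\cK_i$.
If such members exist, there is a least one, which we denote by $P^+$.

\begin{lemma}\label{count}
Let $w$ be a weighting, $\beta(t)=t-\varphi(t)$, and $0\leq i<m$. Then
$|\cP_i|-W(w)\leq\beta(|\cK_i|)$. If $w$ is isotone, then also
$(1-\varepsilon(w))|\cP_i|\leq\beta(|\cK_i|)$.
\end{lemma}

\begin{proof}
Write $\cK=\cK_i$ and $\cP=\cP_i$. We have
\[
\varphi(|\cK|)\leq\sum_{K\in\cK}u(K)
=\sum_{X\in\cL}\ \sum_{x\in\Gamma(X):\,X\cup x\in\cK}w(x,X).
\]
If the inner sum has at least two terms, then $X$ is the meet of two larger
members of $\cK$. In that case $X\in\cK-\cP$, and the inner sum is at most $1$.
Otherwise it is at most $\max_xw(x,X)$. Thus
$\varphi(|\cK|)\leq|\cK|-|\cP|+W(w)$, which is the first claim.

Now let $w$ be isotone. Say that a feasible set \textit{generates} $K\in\cK$ if
$K$ is the least member of $\cK$ containing it. Since $\cK$ is closed under
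$\wedge$, every feasible subset of a member of $\cK$ generates exactly one
member. For each $K\in\cK$ choose an inclusion-minimal feasible set $A_K$
generating $K$. These sets are distinct.

Let $x\in\partial A_K$. By minimality, $A_K-x$ generates a proper subset of $K$.
So we can choose a maximal $C=C(K,x)\in\cK$ with $A_K-x\subseteq C\subsetneq K$.
Then $x\notin C$, since otherwise $A_K\subseteq C$. By $(P2)$ we have
$x\in\Gamma(C)$, and so $w(x,A_K-x)\leq w(x,C)$.

Since $A_K\subseteq C\cup x\subseteq K$, the set $C\cup x$ generates $K$. Hence
the map $(K,x)\mapsto(x,C)$ is injective. For a fixed $C$, the pairs $(x,C)$ in
its image have total weight at most $1$. If $C\in\cP$, there is at most one such
pair: the maximality of $C$ forces $K=C^+$, and then $\{x\}=A_K-C$. Therefore
\[
\varphi(|\cK|)\leq\sum_{K\in\cK}u(A_K)
\leq\sum_{K\in\cK}\ \sum_{x\in\partial A_K}w(x,C(K,x))
\leq|\cK|-|\cP|+\varepsilon(w)|\cP| ,
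\]
which is the second claim.
\end{proof}

\noindent\textbf{Proof of Theorem \ref{main}.}
Every function $F_R$ is quasi-concave by Theorem \ref{LK}. Conversely, let $F$
be quasi-concave, and let $\pi$ be given by that theorem. For each $X$ with
$F(X)<m$ take one rule $(x,X,F(X))$, where $x$ attains the minimum in
(\ref{rep}). This rule acts on $X$. If it acts on $Y$, then
$F(Y)\leq\pi(x,Y)\leq\pi(x,X)=F(X)$. So these rules define $F$. Deleting
redundant rules one at a time leaves an irredundant set defining $F$.

It remains to prove $(i)$ and $(ii)$ for an arbitrary irredundant $R$. Put
$t_i=|\cK_i|$. Let $p_i=(1-\varepsilon(w))|\cP_i|$ in case $(i)$, and
$p_i=\max\{0,|\cP_i|-W(w)\}$ in case $(ii)$. It suffices to show that
$\sum_{i<m}p_i\leq B_m(w)$. The two lemmas, together with $\beta\geq0$, give
\[
0\leq p_i\leq t_i-t_{i+1},\qquad p_i\leq\beta(t_i).
\]

Thus the intervals $[t_i-p_i,t_i]$ have disjoint interiors. We close the gaps
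between them by moving them towards a point $t^*$ at which $\beta$ is largest.
Let $J$ be their union, and put
\[
y_i=t^*+\int_{t^*}^{t_i}\mathbf{1}_J(t)\,dt\qquad(0\leq i\leq m).
\]
Then $y_i-y_{i+1}=p_i$, and $y_i$ lies between $t^*$ and $t_i$. As $\beta$ is
concave, $\beta(y_i)\geq\beta(t_i)\geq p_i$, that is, $y_{i+1}\geq\varphi(y_i)$.
Since $\varphi$ is non-decreasing, $y_m\geq\varphi^m(y_0)$. Finally,
\[
\sum_{i<m}p_i=y_0-y_m\leq y_0-\varphi^m(y_0)\leq B_m(w).\quad\rule{2mm}{2mm}
\]

\smallskip
Thus $s_m(\cF)\leq S_m(\cF)$, and a sparse representation is obtained by
discarding redundant rules in any order. In the worst case, no other method
saves more than a factor of two. The argument adapts the lower bound of Guigues
and Duquenne \cite{GD} for implications.

\begin{theorem}\label{two}
For every $k$-truncated antimatroid and every $m\geq1$,
\[
s_m(\cF)\leq S_m(\cF)\leq2s_m(\cF).
\]
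\end{theorem}

\begin{proof}
Let $R$ be irredundant. Colour $P\in\cP_i$ by the parity of the number of steps
for which the sequence $P,P^+,P^{++},\dots$ is defined and stays in $\cP_i$. Let
$\cP_i'$ be a largest colour class. Then $|\cP_i'|\geq|\cP_i|/2$, and $\cP_i'$
never contains both $P$ and $P^+$.

By Lemma \ref{layers}, the family $\cK_i'=\cK_i-\cP_i'$ is closed under
$\wedge$, and $\cK_{i+1}\subseteq\cK_i'\subseteq\cK_i$. Let $G(X)$ be the number
of indices $i<m$ with $X\in\cK_i'$. Then $G(X)>i$ exactly when $X\in\cK_i'$. So
$G$ is quasi-concave, and it equals $i$ on $\cP_i'$.

In any set of rules defining $G$, some rule of value $i$ acts on each member of
$\cP_i'$. Suppose that one rule $(x,Z,i)$ acts on two members $P$ and $Q$. Put
$Y=P^+$ if $P\subsetneq Q$, and $Y=P\wedge Q$ if they are incomparable. In both
cases $Y\in\cK_i'$, so $G(Y)>i$. But $Z\subseteq Y\subseteq Q$, so the rule acts
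on $Y$, a contradiction. Hence $G$ needs at least $\sum_i|\cP_i'|\geq|R|/2$
rules.
\end{proof}

Our explicit lower bounds on $s_m$ use non-increasing functions, which are
always quasi-concave.

\begin{lemma}\label{low}
Let $F=F_R$. If $F(X)<m$ and $F(Y)>F(X)$ for all feasible $Y\subsetneq X$, then
$X$ is the premise of a rule of $R$.
\end{lemma}

\begin{proof}
Some rule $(x,Z,F(X))$ acts on $X$. It also acts on $Z$, so $F(Z)\leq F(X)$ and
$Z=X$.
\end{proof}

We first evaluate Theorem \ref{main} on the Boolean lattice.

\begin{theorem}\label{bool}
Let $|E|=n$ and $1\leq m\leq n-2$. Then
\[
\Sigma(n,m)\leq s_m(2^E)\leq S_m(2^E)\leq
\Bigl(1+\frac1{\lfloor(n-m)/2\rfloor}\Bigr)\Sigma(n,m).
\]
If $n\rightarrow\infty$ and $m=O(\sqrt n)$, then
$S_m(2^E)=(1+\Theta(1/n))\Sigma(n,m)$.
\end{theorem}

\begin{proof}
Put $b=\lfloor(n+m-1)/2\rfloor$, so that
$\Sigma(n,m)=\sum_{j=b-m+1}^b\binom nj$. Lemma \ref{low}, applied to
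\begin{equation}\label{stair}
F(X)=\min\{m,\max\{0,b-|X|\}\},
\end{equation}
gives the first inequality.

Let $L=n-b=\lfloor(n-m)/2\rfloor+1\geq2$. The weighting
$w(x,X)=1/\max\{n-|X|,L\}$ is isotone, and $\varepsilon(w)\leq1/L$. The number
$u(X)$ depends only on $j=|X|$ and increases with it. For $j\leq b+1$ it equals
$j/(n-j+1)$, so its sum over the sets of size $j$ is $\binom n{j-1}$.

Write $N_j=\sum_{l\leq j}\binom nl$. For $j\leq b+1$, the function $\varphi$
maps $[N_{j-1},N_j]$ affinely onto $[N_{j-2},N_{j-1}]$. Hence $t-\varphi^m(t)$
is affine on each of these intervals and equals $N_j-N_{j-m}$ at $t=N_j$. Its
maximum on $[0,N_{b+1}]$ is therefore $\Sigma(n,m)$, attained at the interior
point $N_b$. Iterates of a convex non-decreasing function are convex, so
$t-\varphi^m(t)$ is concave and this maximum is global. Thus
$B_m(w)=\Sigma(n,m)$, and Theorem \ref{main}$(i)$ gives the upper bound.

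For the last claim we iterate a doubling construction known for union-free
families (see \cite{Loo}). Let $E=\{1,\dots,n\}$. For each $j\in E$ choose $b_j$
with $\sum_{l=b_j-m+1}^{b_j}\binom{n-j}l=\Sigma(n-j,m)$, and take all rules
\[
\bigl(j,\ \{1,\dots,j-1\}\cup M,\ b_j-|M|\bigr),\qquad
M\subseteq\{j+1,\dots,n\},\quad b_j-m<|M|\leq b_j .
\]
Such a rule acts only on sets whose least missing element is its head. So any
other rule acting on its premise has the same head, a smaller $M$, and a larger
value. Hence this set of rules is irredundant. Its size is
\[
\sum_{i=0}^{n-1}\Sigma(i,m)=\Sigma(n,m)-1+\sum_{i=0}^{n-1}\Delta_i,\qquad
\Delta_i=2\Sigma(i,m)-\Sigma(i+1,m).
\]
By Pascal's identity all $\Delta_i$ are non-negative. Choose $i\in\{n-2,n-1\}$
such that $a=(i-m+1)/2$ is an integer. Both $\Sigma(i,m)$ and $\Sigma(i+1,m)$ are
sums over the levels $a,\dots,a+m-1$, whence
\[
\Delta_i=\binom ia-\binom i{a-1}=\frac m{a+m}\binom ia .
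\]
For $m=O(\sqrt n)$ we have $\binom ia=\Theta(2^n/\sqrt n)$ and
$\Sigma(n,m)=\Theta(m2^n/\sqrt n)$. So $\Delta_i=\Theta(\Sigma(n,m)/n)$, as
required.
\end{proof}

To compare this with Theorem \ref{LK}, take the function (\ref{stair}). Here
$\pi_F(x,X)=F(X)$ for all $x\notin X$. Reproducing these values requires a
separate rule for every pair $(x,X)$ with $x\notin X$ and $b-m<|X|\leq b$. There
are at least $\frac n2\Sigma(n,m)$ such pairs.

\smallskip
Theorem \ref{main} is asymptotically exact on a much wider class. The
\textit{direct sum} of antimatroids $\cA_1,\dots,\cA_r$ on disjoint ground sets
consists of all unions $X=X_1\cup\dots\cup X_r$ with $X_i\in\cA_i$. The
\textit{variance} of an antimatroid $\cA$ is
\[
\sigma^2(\cA)=\min_\rho\frac1{|\cA|}\sum_{X\in\cA}\rho(X)^2 ,
\]
where $\rho:\cA\rightarrow\mathbf{R}$ is subject to
$\rho(X\cup x)-\rho(X)\geq1$ for all $X\in\cA$ and $x\in\Gamma(X)$. This
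parameter, and the dual flow used below, come from the work of Alekseev
\cite{Ale} and Engel \cite{Eng} on antichains in products of posets. Let $\Phi$
be the standard normal distribution function.

\begin{theorem}\label{sum}
Fix $q$. Let $\cF$ be the direct sum of antimatroids $\cA_1,\dots,\cA_r$ with
$2\leq|\cA_i|\leq q$, and let $\sigma^2=\sum_i\sigma^2(\cA_i)$. As
$r\rightarrow\infty$, both $s_m(\cF)$ and $S_m(\cF)$ are equal to
\[
(1+o(1))\,\Bigl(2\Phi\Bigl(\frac m{2\sigma}\Bigr)-1\Bigr)\,|\cF| ,
\]
uniformly in $m\geq1$ and in the choice of the summands.
\end{theorem}

\begin{proof}
By passing to subsequences, we may assume that
$m/\sigma\rightarrow\mu\in[0,\infty]$. Ignoring elements that lie in no feasible
set, the summands have finitely many isomorphism types. Each has positive
variance, so $\sigma^2=\Theta(r)$.

Fix a minimizer $\rho_i$ for $\cA_i$. It has mean zero, since the constraints
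are invariant under translation. By the Karush--Kuhn--Tucker conditions, there
are numbers $c_i(x,X)\geq0$, vanishing on the constraints that are not tight,
such that
\[
\rho_i(X)=\sum_{x\in\partial X}c_i(x,X-x)-\sum_{x\in\Gamma(X)}c_i(x,X)
\qquad(X\in\cA_i).
\]
Multiplying by $\rho_i(X)$ and summing gives
$\sum_X\rho_i(X)^2=\sum_{x,X}c_i(x,X)$. We make the same choices for isomorphic
summands, so all these numbers are bounded in terms of $q$.

For $X\in\cF$ put $\rho(X)=\sum_i\rho_i(X_i)$. Put $c(x,X)=c_i(x,X_i)$ when $x$
belongs to the $i$-th summand, and $d(X)=\sum_{x\in\Gamma(X)}c(x,X)$. Then
\[
\sum_{x\in\partial X}c(x,X-x)=d(X)+\rho(X).
\]
For a uniformly random $X\in\cF$, the parts $X_i$ are independent. So $d$ has
mean $\sigma^2$ and variance $O(r)$, while $\rho/\sigma$ has mean $0$ and
variance $1$ and is asymptotically normal.

\textit{Lower bound.} For a real $y$, let
\[
F(X)=\min\{m,\max\{0,m-1-\lfloor\rho(X)-y\rfloor\}\}.
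\]
By $(P1)$, $\rho$ grows by at least $1$ along each proper inclusion. So $F$ is
non-increasing, and Lemma \ref{low} yields
\[
s_m(\cF)\geq|\cF|\Pr(y\leq\rho<y+m)-1 .
\]
If $\mu>0$, take $y=-m/2$. If $\mu=0$, fix $\delta>0$ and cover
$[-\delta\sigma,\delta\sigma)$ by $\lceil2\delta\sigma/m\rceil$ intervals
$[y,y+m)$. One of them has probability at least
$(2\Phi(\delta)-1-o(1))m/(2\delta\sigma)$. Letting $\delta\rightarrow0$ gives
$(1-o(1))m/(\sigma\sqrt{2\pi})$, which is asymptotic to
$2\Phi(m/(2\sigma))-1$.

\textit{Upper bound.} If $\mu=\infty$, the bound $S_m(\cF)\leq|\cF|$ suffices.
Let $\mu<\infty$, and use the weighting $w(x,X)=c(x,X)/(d(X)+1)$. There is a
constant $M=M(q)$ with $d(X-x)+1\leq d(X)+M$ for all $x\in\partial X$, and we
take $M\geq1$. Hence
\[
1-u(X)\leq\frac{M-\rho(X)}{d(X)+M}.
\]

By Chebyshev's inequality, $|d(X)-\sigma^2|\leq r^{4/5}$ for all but a fraction
$O(r^{-3/5})$ of the sets. Where this estimate holds, $w(x,X)=O(1/r)$ and
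\[
1-u(X)\leq-\rho(X)/\sigma^2+O\bigl(r^{-1}+|\rho(X)|r^{-6/5}\bigr).
\]
On the remaining sets, $w(x,X)\leq1$ and
$1-u(X)\leq1\leq-\rho(X)/\sigma^2+O(1)$. The mean of $|\rho|$ is at most
$\sigma$. It follows that $W(w)=o(|\cF|/\sigma)$, and that
$1-u\leq-\rho/\sigma^2+e$ for a function $e\geq0$ of mean $o(1/\sigma)$.

Let $I(\tau)=\int_{1-\tau}^1\Phi^{-1}(z)\,dz=\Phi'(\Phi^{-1}(\tau))$. This
function is continuous and concave on $[0,1]$, and symmetric about $1/2$. The
variables $-\rho/\sigma$ are asymptotically normal and have second moment $1$,
so their quantile functions converge to $\Phi^{-1}$ in $L^1$. Since $\beta(t)$
is the sum of the $t$ largest values of $1-u$, we obtain, uniformly in $t$,
\[
\beta(t)\leq\bigl(I(t/|\cF|)+o(1)\bigr)|\cF|/\sigma .
\]

Let $t$ attain the maximum defining $B_m(w)$. Put $\tau_i=\varphi^i(t)/|\cF|$
and $\lambda=\tau_0-\tau_m=B_m(w)/|\cF|$. Then
$0\leq\tau_i-\tau_{i+1}\leq(I(\tau_i)+o(1))/\sigma$. By the uniform continuity
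of $I$, there is a positive $\eta=o(1)$ such that
$\tau_i-\tau_{i+1}\leq(I(\tau)+\eta)/\sigma$ for all $i$ and all
$\tau\in[\tau_{i+1},\tau_i]$. Using the symmetry and concavity of $I$, we get
\[
\int_{(1-\lambda)/2}^{(1+\lambda)/2}\frac{d\tau}{I(\tau)+\eta}
\leq\int_{\tau_m}^{\tau_0}\frac{d\tau}{I(\tau)+\eta}\leq\frac m\sigma .
\]
The function $1/I$ is the derivative of $\Phi^{-1}$, so its integral over
$(0,1)$ diverges. As $\mu<\infty$, the number $\lambda$ stays bounded away from
$1$. The left side is thus $(2+o(1))\Phi^{-1}((1+\lambda)/2)$, and
\[
\lambda\leq(1+o(1))\bigl(2\Phi(m/(2\sigma))-1\bigr).
\]
The right side has order $m/\sigma$, whereas $mW(w)/|\cF|=o(m/\sigma)$. Theorem
\ref{main}$(ii)$ completes the proof.
\end{proof}

When a truncated antimatroid branches upwards faster than downwards, there is
no error term.

\begin{theorem}\label{exact}
Let $(E,\cF)$ be a $k$-truncated antimatroid in which
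$|\partial(X\cup x)|<|\Gamma(X)|$ for all feasible $X$ with $|X|\leq k-2$ and
all $x\in\Gamma(X)$. Then
\[
s_m(\cF)=S_m(\cF)=|\{X\in\cL:|X|\geq k-m\}| .
\]
\end{theorem}

\begin{proof}
The lower bound is Lemma \ref{low} for $F(X)=\min\{m,k-1-|X|\}$.

Let $R$ be irredundant. We partition $\cL$ into chains, level by level, starting
from $\emptyset$. Suppose that for some $j\leq k-2$ each feasible set $X$ of
size $j$ is the top of its chain. If this chain contains witnesses, forbid the
continuation $x_P$, where $P$ is the last of them. At least
$|\Gamma(X)|-1\geq1$ continuations remain permitted.

Let $X$ divide one unit equally among its permitted supersets $Y=X\cup x$. Each
share is at most $1/|\partial Y|$, so no $Y$ receives more than one unit in
total. By Hall's theorem, all the chains can be extended by distinct permitted
supersets. The unused sets of size $j+1$ start new chains.

Consecutive witnesses $P\subsetneq Q$ on a chain satisfy $x_P\notin Q$, so
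$v(Q)<v(P)$ by (\ref{wit}). Hence a chain with $l$ members contains at most
$\min\{l,m\}$ witnesses. Every chain ends at size $k-1$, so exactly
$\min\{l,m\}$ of its members have size at least $k-m$. Summing over the chains
gives the upper bound.
\end{proof}

For example, the condition holds for the $k$-truncation of $2^E$ whenever
$k\leq|E|/2+1$.

\section{Conclusions}

We have shown that the duality between quasi-concave functions and monotone
linkage functions can be realized within Sperner-type bounds on the number of
rules. Discarding redundant rules in any order achieves these bounds. Its
worst-case performance is optimal within a factor of two on every truncated
antimatroid, asymptotically on direct sums of antimatroids of bounded size, and
exactly under the condition of Theorem \ref{exact}.

Two questions remain open. The first is whether $s_m(2^E)=\Sigma(n,m)$ for all
$m\leq n-2$; by Theorem \ref{bool}, the corresponding equality for $S_m$ is
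false. The second is whether the factor two in Theorem \ref{two} can be lowered.

\begin{thebibliography}{99}

\bibitem{Ale} V.B. Alekseev, On the number of monotone $k$-valued functions,
\textit{Problemy Kibernetiki} 28 (1974) 5--24 (in Russian).

\bibitem{DKMT} J. Demetrovics, G.O.H. Katona, D. Mikl\'os and B. Thalheim, On
the number of independent functional dependencies, \textit{Lecture Notes in
Computer Science} 3861 (2006) 83--91.

\bibitem{Eng} K. Engel, \textit{Sperner Theory}, Cambridge University Press,
1997.

\bibitem{Erd} P. Erd\H{o}s, On a lemma of Littlewood and Offord,
\textit{Bulletin of the American Mathematical Society} 51 (1945) 898--902.

\bibitem{GD} J.-L. Guigues and V. Duquenne, Familles minimales d'implications
informatives r\'esultant d'un tableau de donn\'ees binaires,
\textit{Math\'ematiques et Sciences Humaines} 95 (1986) 5--18.

\bibitem{KL} Y. Kempner and V.E. Levit, Duality between quasi-concave functions
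and monotone linkage functions, \textit{Discrete Mathematics} 310 (2010);
arXiv:0808.3244.

\bibitem{KMM} Y. Kempner, B. Mirkin and I. Muchnik, Monotone linkage clustering
and quasi-concave set functions, \textit{Applied Mathematics Letters} 10, No.~4
(1997) 19--24.

\bibitem{KM} Y. Kempner and I. Muchnik, Quasi-concave functions on
meet-semilattices, \textit{Discrete Applied Mathematics} 156 (2008) 492--499.

\bibitem{Kle} D.J. Kleitman, Extremal properties of collections of subsets
containing no two sets and their union, \textit{Journal of Combinatorial Theory
A} 20 (1976) 390--392.

\bibitem{KLS} B. Korte, L. Lov\'asz and R. Schrader, \textit{Greedoids},
Springer, 1991.

\bibitem{LK} V.E. Levit and Y. Kempner, Quasi-concave functions on antimatroids,
arXiv:math/0408365 (2004).

\bibitem{Loo} A. Loo, Union-free families of subsets, arXiv:1511.00170 (2015).

\bibitem{Mal} A. Malishevski, Properties of ordinal set functions, in
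\textit{Qualitative Models in the Theory of Complex Systems}, Nauka, Moscow,
1998, 169--173 (in Russian).

\bibitem{Mik} D. Mikl\'os, Bounds on the number of independent dependencies,
talk at \textit{Algebra Across the Borders II}, Szeged, 2012.

\end{thebibliography}

\end{document}
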